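\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\spn}{span}

\title{A Simple Analysis of the Basis Learner for Polynomial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Basis Learner of Livni, Shalev-Shwartz and Shamir builds a polynomial
network one layer at a time. Their main theorem states that it runs in
polynomial time, that its first $t$ layers span the polynomials of degree at
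most $t$ on the data, and that it eventually fits any labels on distinct
instances. We give a short, self-contained proof of the whole theorem, which
does not use polynomial interpolation. The key observation is that when the
network can no longer grow, the orthogonal projection onto the span of its
nodes is a diagonal matrix, and hence the identity. We also improve the stated
runtime from $\Ocal(dm^4)$ to $\Ocal(dm^3)$, for $m$ instances in $\reals^d$.
\end{abstract}

\section{Introduction}

Training a deep network usually means solving a non-convex problem, with no
assurance that even the training error will become small. An exception is the
\emph{Basis Learner} of Livni, Shalev-Shwartz and Shamir \cite{LSS13}. This
algorithm starts from a layer of affine functions. It forms each new layer
from products of a node in the previous layer and a node in the first layer,
keeping only products which are linearly independent, on the training set, of
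the nodes it already has. A linear predictor is then fitted on top of all the
nodes.

The main theorem about this algorithm \cite[Theorem 1]{LSS13} bounds its
resources, identifies the functions expressible at each depth, and shows that
the training error reaches zero. The resource bounds are a matter of counting.
The substance is in showing that the algorithm never runs out of independent
products too early. In \cite{LSS13} this is done in three steps. The span of
the first $t$ layers is identified with the polynomials of degree at most $t$.
A second induction shows that if one degree contributes nothing new, then
neither does any higher degree. Finally, an interpolation theorem is cited
\cite{GasSa00}, to conclude that polynomials of high degree attain all values
on the data.

In this note, we replace this chain by a direct look at the moment the
algorithm stops. The resulting proof has the following properties:
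\begin{itemize}
\item It obtains zero training error by comparing the entries of a symmetric
  matrix with those of its transpose. This part involves no interpolation, no
  induction, and no degrees.
\item It relies on no outside result beyond orthogonal projection in
  $\reals^m$. The interpolation theorem comes out as a corollary.
\item It covers all six items of the theorem, for the generic form of the
  algorithm, with a runtime bound smaller by a factor of $m$.
\end{itemize}

The tools are classical. The projection onto an invariant subspace of a
symmetric matrix commutes with that matrix (see e.g. \cite{Halmos58}), a
device familiar from Schur's lemma and von Neumann's double commutant theorem.
Multiplying each basis vector by each variable just once, and counting the
work accordingly, is standard for Krylov subspaces and for the
Buchberger--M\"oller algorithm \cite{MoBu82}. The Basis Learner itself grew
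out of Vanishing Component Analysis, which has a similar degree-by-degree
spanning property \cite[Theorem 5.2]{VCA} (see also \cite{KeHa19}). Our
contribution is the use of the projection in this analysis, which we have not
seen elsewhere.

Sec.~\ref{sec:preliminaries} fixes notation. Sec.~\ref{sec:main} describes the
algorithm and proves the theorem. Sec.~\ref{sec:interpolation} compares the
proof with those based on interpolation.

\section{Preliminaries}\label{sec:preliminaries}

We keep the notation of \cite{LSS13}. The training set is
$(\bx_1,y_1),\ldots,(\bx_m,y_m)$, with $\bx_i\in\reals^d$. The instances are
the rows of an $m\times d$ matrix $X$, and the labels form a vector $\by$. A
matrix $F$ has $|F|$ columns $F_1,F_2,\ldots$ and column span $\spn F$, and
$[F~G]$ is $F$ followed by the columns of $G$. We write $\one$ for the vector
of ones and $\circ$ for the entry-wise product. For $j=1,\ldots,d$, let
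\[
D_j=\mathrm{diag}(X_{1,j},\ldots,X_{m,j}),\qquad\text{so that}\qquad
D_j\bv=\bv\circ X_j .
\]
The \emph{values} of a function $p$ on $\reals^d$ are the vector
$(p(\bx_1),\ldots,p(\bx_m))$.

Predictions $\bv\in\reals^m$ incur a non-negative convex loss $\ell(\bv,\by)$.
If the columns of $F$ are the values of the hidden nodes of a network, its
\emph{training error} is $\inf_{\bw}\ell(F\bw,\by)$. When the infimum is not
attained, it can be approached arbitrarily closely. With several classes,
$\bv$ and $\bw$ have one column per class, and the spanning statements below
apply to each column. The depth of a network is its number of layers,
including the output layer, and its width is the size of its largest layer.
Arithmetic is exact and has unit cost.

\section{The Basis Learner: Construction and Analysis}\label{sec:main}

We first go through the algorithm, recording one fact about how it grows and
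one about how it stops. We then deduce the theorem.

\subsection{Generic Algorithm}

The algorithm of \cite{LSS13} appears in Figure \ref{alg:main}. It maintains a
matrix $F=[F^1~F^2~\cdots]$, where the columns of $F^t$ are the values of the
nodes in layer $t$. The bases may be chosen in any manner. For every $t$ such
that $F^t$ is computed, even if it turns out to be empty, let
\[
V_t=\spn[F^1~\cdots~F^t].
\]
By construction, $V_1\subseteq V_2\subseteq\cdots$, and $V_t$ contains every
column of the candidate matrix $\tilde F^t$. In particular, $V_1$ contains
$\one,X_1,\ldots,X_d$.

\begin{figure}[t]
\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
Let $\tilde F^1:=[\one~X]$. Choose $W^1$ so that the columns of
$F^1:=\tilde F^1W^1$ are a basis of $\spn\tilde F^1$.\\
Create the nodes $n^1_k(\bx):=\inner{W^1_k,[1~\bx]}$, and set $F:=F^1$.\\
\textbf{For} $t=2,3,\ldots$
\begin{enumerate}
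\item[(a)] Fit an output node by minimizing $\ell(F\bw,\by)$ over $\bw$.\\
  \textbf{If} its validation error is satisfactory, \textbf{stop}.
\item[(b)] Let $\tilde F^t$ have the columns $F^{t-1}_i\circ F^1_k$, for all
  $i$ and $k$.
\item[(c)] Form $F^t$ from non-zero multiples of some columns of $\tilde F^t$,
  so that the columns of $[F~F^t]$ are a basis of $\spn[F~\tilde F^t]$.\\
  \textbf{If} $|F^t|=0$, \textbf{stop}.
\item[(d)] For each column $F^t_r=w\,F^{t-1}_i\circ F^1_k$, create the node
  $n^t_r:=w\,n^{t-1}_i n^1_k$. Set $F:=[F~F^t]$.
\end{enumerate}
\end{minipage}}
\end{center}
\caption{The Basis Learner of \cite{LSS13}. It returns the nodes created,
together with the last output node fitted.}
\label{alg:main}
\end{figure}

\subsubsection{Adding a Layer}

Step (b) multiplies only the newest layer by the first. This suffices, because
the older layers have already had their turn.

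\begin{lemma}\label{lem:grow}
If $t\geq 2$ and $F^t$ is computed, then $D_jV_{t-1}\subseteq V_t$ for all
$j$.
\end{lemma}
\begin{proof}
The space $V_{t-1}$ is spanned by the columns $F^s_i$ with $s<t$. Since
$X_j\in\spn F^1$, the vector $D_jF^s_i=F^s_i\circ X_j$ lies in
$\spn\tilde F^{s+1}\subseteq V_{s+1}\subseteq V_t$.
\end{proof}

\subsubsection{When No Layer Can Be Added}

If $F^t$ is empty, then $V_t=V_{t-1}$, and Lemma \ref{lem:grow} says that
every $D_j$ maps this space into itself. Only one space containing $\one$ has
that property.

\begin{lemma}\label{lem:stop}
Let $\bx_1,\ldots,\bx_m$ be distinct. If a subspace $V\subseteq\reals^m$
contains $\one$, and $D_jV\subseteq V$ for all $j$, then $V=\reals^m$.
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto $V$. Since $D_jV\subseteq V$, we
have $D_jP=PD_jP$, which is symmetric. Comparing the $(i,k)$ and $(k,i)$
entries of $D_jP$, and using $P_{i,k}=P_{k,i}$, gives
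\[
(X_{i,j}-X_{k,j})\,P_{i,k}=0\qquad\text{for all }i,k,j.
\]
For $i\neq k$, the instances $\bx_i,\bx_k$ differ in some coordinate $j$, so
$P_{i,k}=0$. Thus $P$ is diagonal, and $P\one=\one$ forces $P=I$.
\end{proof}

\begin{remark}[Counting Iterations]
A run which returns a network of depth $\Delta$ completes the iterations
$t=2,\ldots,\Delta-1$, and stops during the pass $t=\Delta$. The count
$\Delta-2$ in \cite{LSS13} thus refers to completed iterations, and we use the
same convention. If $\Delta$ is instead read as a depth limit enforced in step
(a), the actual depth is at most $\Delta$ and the upper bounds below still
hold.
\end{remark}

\subsection{Analysis}

The following is Theorem 1 of \cite{LSS13}, with the items in their original
order. The time bound stated there in item \ref{i:3} is $\Ocal(dm^4)$.

\begin{theorem}\label{thm:main}
Let $\bx_1,\ldots,\bx_m\in\reals^d$ be distinct, and consider a run of the
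algorithm in Figure \ref{alg:main} which builds a network of depth $\Delta$.
Then:
\begin{enumerate}
\item\label{i:1} $|F|\leq m$ and $|F^1|\leq d+1$. For every $t$,
  $|F^t|\leq m$ and $|\tilde F^t|\leq m(d+1)$.
\item\label{i:2} Every run stops, and the number of iterations is at most
  $\min\{m-1,\Delta-2\}$.
\item\label{i:3} For $d\leq m$, there is an implementation with $\Ocal(m^2)$
  memory and $\Ocal(dm^3)$ time, apart from the work on the output layer in
  step (a).
\item\label{i:4} The network has depth at most $\min\{m+1,\Delta\}$, width at
  most $m$, and at most $m+1$ nodes. Evaluating it takes $\Ocal(m+d^2)$
  arithmetic operations.
\item\label{i:5} The span $V_t$ of $F$ after iteration $t$ consists exactly of
  the values of the polynomials of degree at most $t$.
\item\label{i:6} The training error is non-increasing in $\Delta$. Unless the
  run is stopped early in step (a), it reaches $\inf_{\bv}\ell(\bv,\by)$
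  within $m$ iterations. In particular, it reaches $0$ if $\ell(\bv,\by)=0$
  for some $\bv$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first four items are counting, and the last two follow from the lemmas.

For item \ref{i:1}, the columns of $F$ are independent in $\reals^m$, and
$|F^1|\leq|\tilde F^1|=d+1$. The remaining bounds hold even when summed over
the run:
\begin{equation}\label{eq:count}
\sum_{t\geq1}|F^t|=|F|\leq m,\qquad
\sum_{t\geq2}|\tilde F^t|=\sum_{t\geq2}|F^{t-1}|\,|F^1|\leq m(d+1).
\end{equation}

For item \ref{i:2}, $F$ starts with at least one column and gains at least one
in each iteration. So there are at most $m-1$ iterations, and their number is
$\Delta-2$.

For item \ref{i:3}, maintain a matrix $O$ whose columns are an orthonormal
basis for the span of the columns kept so far. Generate the columns $\bc$ of
$\tilde F^1,\tilde F^2,\ldots$ one at a time. Keep $\bc$ if the residual
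$\bc-O(O^\top\bc)$ is non-zero, and in that case append the normalized
residual to $O$. Each column costs $\Ocal(m^2)$ time, and by
Eq.~(\ref{eq:count}) there are at most $(m+1)(d+1)$ of them. We store only
$X,W^1,F,O$, and two indices and a weight for each product node, which takes
$\Ocal(m^2)$ memory.

For item \ref{i:4}, there are $|F|\leq m$ hidden nodes and one output node,
and no layer is empty. This bounds the depth and the width. Evaluation costs
$\Ocal(d^2)$ operations in the first layer, two in each product node, and
$\Ocal(m)$ in the output node.

For item \ref{i:5}, a node in layer $s\leq t$ is a product of $s$ affine
functions, so it has degree at most $t$. Conversely, $\one\in V_1$, and for
$1\leq s\leq t$ the monomial $x_{j_1}\cdots x_{j_s}$ has values
$D_{j_s}\cdots D_{j_2}X_{j_1}$. Since $X_{j_1}\in V_1$, applying Lemma
\ref{lem:grow} $s-1$ times places this vector in $V_s\subseteq V_t$.

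For item \ref{i:6}, the training error at depth $\Delta$ is the infimum of
$\ell(\cdot,\by)$ over $V_{\Delta-1}$, and these spaces grow with $\Delta$. A
run which is not stopped in step (a) stops in step (c), within $m$ iterations
by item \ref{i:2}. Then $V_\Delta=V_{\Delta-1}$, so Lemmas \ref{lem:grow} and
\ref{lem:stop} give $V_{\Delta-1}=\reals^m$. The last output node was
therefore fitted over all possible prediction vectors.
\end{proof}

\begin{remark}[Interpolation as a Corollary]
Let $r$ be the rank of $[\one~X]$, and run the algorithm without early
stopping. Since $|F^1|=r$, at most $m-r$ further hidden layers are added, and
in the end $\spn F=\reals^m$. By item \ref{i:5}, any values on $m$ distinct
points are attained by a polynomial of degree at most $m-r+1$. This recovers
the interpolation theorem from which \cite{LSS13} starts. The degree bound is
known, over any field, from the theory of products of linear codes
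\cite[Theorem 2.35]{Ran13}.
\end{remark}

\section{Relation to Polynomial Interpolation}\label{sec:interpolation}

We know of no published proof of Theorem \ref{thm:main} other than the
original one. The shortest way we know to make that proof self-contained is to
replace its citation by Lagrange's construction: the polynomial
\[
\bx~\mapsto~\prod_{k\neq i}
\frac{\inner{\bx-\bx_k,\bx_i-\bx_k}}{\|\bx_i-\bx_k\|^2}
\]
equals $1$ at $\bx_i$ and $0$ at the other instances. Such products are also
the usual way to classify subalgebras of $\reals^m$, that is, to prove the
finite Stone--Weierstrass theorem (for a recent instance, see
\cite[Lemma 4.2]{LiLiu26}). This route is elementary too. Like ours, it needs
the counting, the factoring of monomials in item \ref{i:5}, and some form of
Lemma \ref{lem:grow}, which \cite{LSS13} leaves implicit beyond the second
layer. The two routes differ in the central claim, item \ref{i:6}:
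\begin{itemize}
\item With interpolation, one must exhibit polynomials which attain arbitrary
  values. Our proof constructs nothing. It uses distinctness only to cancel
  the scalar $X_{i,j}-X_{k,j}$.
\item Lagrange's polynomials have degree $m-1$, while the algorithm may stop
  at a far smaller depth. One must therefore carry an induction past the end
  of the run, to degrees for which no layer is built. Lemma \ref{lem:stop}
  uses a single multiplication by each coordinate, which is just what the
  stopping test provides.
\item In \cite{LSS13}, item \ref{i:6} is deduced from item \ref{i:5}. Here
  neither depends on the other, and the entire reason that the algorithm
  cannot get stuck is contained in the few lines proving Lemmas
  \ref{lem:grow} and \ref{lem:stop}.
\end{itemize}

\end{document}
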